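# Counting Gates and the Limits of Polynomial Inference in Boolean Credal Polytrees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inference in a separately specified Boolean credal polytree is polynomial in the size of its probability tables. This paper asks what remains of that guarantee when large tables are replaced by counting gates, which are true with probability $f(k)$ when $k$ parents are true. For every fixed, efficiently computable rational $f$, exact inference is polynomial if $f$ or $1-f$ is log-convex or if $f(k)=a+bc^k$, and it is NP-complete otherwise. When the gates are part of the input and there is no evidence, networks of size $N$ can be approximated to any fixed additive error in time $N^{O(\log N)}$. Under the Exponential Time Hypothesis, time $N^{o(\log N/(\log\log N)^2)}$ does not suffice.

## 1 INTRODUCTION

This paper examines one of the few families of credal networks with exact polynomial inference: polytrees with Boolean variables and separately specified credal sets.

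The basic result is the 2U algorithm of Fagiuoli and Zaffalon [8]. Cozman, de Campos, Ide and da Rocha applied it to relational credal networks whose propositionalization is such a polytree [4, Theorem 1]. The cost of 2U is polynomial in the size of the tables, hence exponential in the number of parents. In a relational model that number grows with the domain, and a *combination function* takes the place of the table [12]. The same authors suggested weakening the usual NoisyOR function, keeping only properties such as *cumulativity* (more true parents make the child more probable).

Which combination functions keep inference polynomial in the number of parents? We answer this question for precise functions that depend only on how many parents are true. In a Bayesian polytree all of them are easy, because the distribution of a count is obtained by convolution. Any hardness is therefore caused by imprecision.

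The closest positive result is Antonucci's efficient treatment of imprecise NoisyOR gates [1]. Known hardness results for polytrees use a non-Boolean variable [13], or qualitative constraints and queries [3]. Cozman and Mauá classify logical specification languages [5]. There is also a fully polynomial approximation scheme for bounded treewidth and bounded cardinality [14], but it does not cover counting gates: their families are large cliques in the moral graph, and a running count has many values. We know of no earlier classification of these gates, nor of a lower bound on the time needed to approximate them.

Section 2 fixes the model, and Section 3 states a dichotomy for exact inference, which is proved in Section 4. Section 5 gives nearly matching quasi-polynomial bounds for approximate inference without evidence, the lower one under the Exponential Time Hypothesis. Section 6 works through a small example and Section 7 summarizes.

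## 2 CREDAL POLYTREES AND COUNTING GATES

All variables take values in $\{0,1\}$, and the graph is a polytree (a tree when directions are ignored). A node $X$ with parents $Y_1,\dots,Y_d$ is of one of two kinds.

A *tabular* node lists a rational interval for $P(X=1\mid y)$ for each of the $2^d$ configurations $y$. A *counting gate* has
$$P(X=1\mid y)=f(y_1+\dots+y_d)$$
for a function $f$ with rational values in $[0,1]$, and no table is stored. Different link probabilities, imprecise links and negated inputs are obtained by placing tabular nodes on the incoming edges. Numbers are written in binary.

Choosing a point in every interval, independently, produces a Bayesian network. A choice of endpoints is a *corner*. For a query variable $Q$ and evidence $e$, the *upper probability* of $Q=q$ is the maximum of $P(Q=q\mid e)$ over choices with $P(e)>0$. This agrees with the strong extension used in [4]. The decision version asks whether the upper probability exceeds a given rational $\tau$.

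The expression $P(Q=q,e)-\tau P(e)$ is affine in each chosen number, so corners suffice. A corner is evaluated in polynomial time by message passing, with convolutions at the gates. Thus the decision problem is in NP.

A *Bernoulli sum* is a finite sum of independent $0/1$ variables, whose expectations are its *parameters*. Nonnegative integer constants are Bernoulli sums. We write $\Delta g(k)=g(k+1)-g(k)$.

## 3 THE BOUNDARY OF POLYNOMIAL INFERENCE

Fix a function $f:\{0,1,2,\dots\}\to[0,1]\cap\mathbb Q$ such that $f(k)$ is computable in time polynomial in $k$. An *$f$-network* is a polytree whose nodes are tabular or are gates with function $f$.

A nonnegative sequence $g$ is *log-convex* if $g(k)g(k+2)\ge g(k+1)^2$ for all $k\ge0$. We call $f$ *geometric* if $f(k)=a+bc^k$ for some $a$, $b$ and $c\in[-1,1]$, where $0^0=1$. These three numbers can be taken rational.

**Theorem 1**

*(a) If $f$ is log-convex, $1-f$ is log-convex, or $f$ is geometric, then upper probabilities in $f$-networks can be computed exactly in polynomial time.*

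*(b) For every other $f$, the decision problem is NP-complete. This holds even for networks consisting of one gate, its parents, and one observed child with a precise positive table.*

The criterion has a qualitative reading. Two parents have a *positive product synergy* for $X=0$ [16] if, for every configuration $z$ of the other parents,
$$P(X=0\mid1,1,z)\,P(X=0\mid0,0,z)\ \ge\ P(X=0\mid1,0,z)\,P(X=0\mid0,1,z).$$
For counting gates of all arities, this says precisely that $1-f$ is log-convex.

**Corollary 1** *Let $f$ be cumulative, that is, nondecreasing. Inference in $f$-networks is polynomial if $1-f$ is log-convex, and NP-complete otherwise.*

*Proof.* A bounded log-convex sequence is nonincreasing, because after one increase it grows at least geometrically. So a cumulative log-convex $f$ is constant. A nonconstant cumulative geometric $f$ has $b<0$, $0\le c<1$ and $a\le1$. In both cases $1-f$ is log-convex. QED

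For instance, $f(k)=k/(k+1)$ is tractable. The gate "at least $r$ parents are true" is NP-complete for each $r\ge2$, and so is the logistic gate $f(k)=2^k/(1+2^k)$.

NoisyOR lies exactly on the boundary. With leak $\alpha<1$ and link probability $0<p<1$, the sequence $1-f(k)=(1-\alpha)(1-p)^k$ satisfies every log-convexity inequality with equality. Changing a single value $f(k)$ with $k\ge1$ by any sufficiently small nonzero rational amount makes inference NP-complete.

## 4 EXACT INFERENCE

### 4.1 PROPAGATION THROUGH TRACTABLE GATES

The algorithm is 2U [8], written with cones so that zero probabilities need no separate treatment. At a gate, we show that two corners suffice. Monotonicity has been used before to fix parameters of credal networks at endpoints [2].

*Proof of Theorem 1(a).* The factor graph of a polytree is a tree; root it at $Q$. Each sum-product message sent towards the root is a nonnegative vector in $\mathbb R^2$ that depends only on choices in the subtree behind it. Its possible values generate a cone. If this cone is $\{0\}$, the evidence is impossible. Otherwise the cone is generated by two values attained at corners, which we call its *extremes* and store. As messages of actual Bayesian networks, they have polynomial bit length. The extremes at the root give the answer.

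An outgoing message is multilinear in the incoming ones, and choices in different subtrees are independent. Hence only extremes of incoming messages matter.

At a variable we multiply messages and the evidence indicator componentwise, two at a time, keeping the extremes of the four products. At a table with $d$ parents we enumerate the at most $2^d$ combinations of incoming extremes. For each, the output ranges over a sum of $2^d$ segments in the plane, whose vertices are found by sorting slopes. This is polynomial in the size of the table.

Now consider a gate $X$. Normalize the messages arriving from parents as $(1-p_i,p_i)$ with $p_i\in[l_i,u_i]$, and let $S$ be the Bernoulli sum with parameters $p_i$. The output towards $X$ is
$$\big(1-\mathbb Ef(S),\ \mathbb Ef(S)\big).\tag{1}$$
The output towards a parent, with $S$ now counting the other parents, is
$$\big(\mathbb Eh(S),\ \mathbb Eh(S+1)\big),\qquad h=\lambda_0(1-f)+\lambda_1f,\tag{2}$$
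where $(\lambda_0,\lambda_1)$ is an extreme of the message from $X$. We treat its two extremes separately.

If $f$ is geometric, both outputs are affine functions of $\mathbb Ec^S=\prod_i(1-(1-c)p_i)$. Interval multiplication finds corners that minimize and maximize this product. Every output lies on the segment between their outputs.

Suppose $f$ is log-convex; the case of $1-f$ follows by exchanging the values of $X$. Then $f$ is nonincreasing and convex. In particular, the extremes of (1) occur at $p=l$ and $p=u$.

For (2), fix all parameters but $p_i$, let $Z$ be the sum of the remaining terms, and put $H_j=\mathbb Eh(Z+j)$. The output is $(1-p_i)(H_0,H_1)+p_i(H_1,H_2)$. There are two cases.

- If $\lambda_1\ge\lambda_0$, then $h=\lambda_0+(\lambda_1-\lambda_0)f$ is log-convex. By Cauchy–Schwarz, $H_1\le\mathbb E\sqrt{h(Z)h(Z+2)}\le\sqrt{H_0H_2}$.
- If $\lambda_1<\lambda_0$, then $h$ is concave and nonnegative. Hence $H_1\ge(H_0+H_2)/2\ge\sqrt{H_0H_2}$.

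Suppose $h(k)>0$ for all $k\ge1$. The ratio of the first component to the second then has a derivative in $p_i$ with the sign of $H_1^2-H_0H_2$. So the ratio is monotone in all parameters in the same direction, and the extremes occur at $l$ and $u$.

If instead $h$ vanishes at some $k\ge1$, then in either case it vanishes at all $k\ge1$. The output is $(h(0)P(S=0),0)$, and the corner $l$ generates the cone. QED

### 4.2 HARDNESS OF ALL OTHER GATES

We look for a background of precise parents, and an observation, under which other parents have no first-order effect on the query. Their second-order effect will then encode a hard problem.

For a Bernoulli sum $Z$, put $F_j=\mathbb Ef(Z+j)$ and $D_j=F_{j+1}-F_j$. Define
$$A=F_0F_2-F_1^2,\qquad B=D_1-D_0,\qquad C=D_0D_2-D_1^2,$$
$$A'=A-B=(1-F_0)(1-F_2)-(1-F_1)^2.$$

**Lemma 1** *Suppose neither $f$ nor $1-f$ is log-convex, and $f$ is not geometric. Then some Bernoulli sum with rational parameters has $A<0$, $A'<0$, $B\ne0$ and $C\ne0$.*

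*Proof.* There are integers $k_1,k_2$ with $A(k_1)<0$ and $A'(k_2)<0$.

There is also an integer $k_3$ with $C(k_3)\ne0$. Otherwise $\Delta f(k)\Delta f(k+2)=\Delta f(k+1)^2$ for all $k$. A zero of $\Delta f$ would be followed only by zeros, and induction would give $\Delta f(k)=\Delta f(0)c^k$ for some $c$. Being bounded, $f$ would be geometric.

As $C(k_3)\neq0$, one of $B(k_3)$ and $B(k_3+1)$ is nonzero. Fix $r\ge\max(k_1,k_2,k_3+2)$. Then $B$ and $C$ are nonzero polynomials in the parameters of a sum with $r$ terms, and also with $r-1$ terms. It suffices to find a sum with $r$ terms and $A,A'<0$, since a small perturbation then gives the other requirements.

If $B(k_1)\ge0$, take $k_1$. If $B(k_2)\le0$, take $k_2$. Otherwise there are $p,p'\in[0,1]^r$ with $B(p)<0<B(p')$. Perturb them so that $C$ is nonzero at $(p'_1,\dots,p'_{i-1},p_{i+1},\dots,p_r)$ for every $i$.

Move continuously from $p$ to $p'$, one coordinate at a time and in order. At some point $B(Z)=0$, where $Z$ is a sum $Z'$ with $C(Z')\ne0$ plus one term with parameter $x$. We have
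$$(D_0,D_1)(Z)=(1-x)\,(D_0,D_1)(Z')+x\,(D_1,D_2)(Z').$$
The two vectors on the right have determinant $C(Z')$, so the left side is nonzero. Since $B(Z)=0$, we get $D_0=D_1\ne0$ at $Z$. Therefore $A=A'=-D_0^2<0$. QED

We reduce from PARTITION: given positive integers $a_1,\dots,a_n$ with $n\ge2$, decide whether $\sum_i\sigma_ia_i=0$ for some signs $\sigma_i$. The device of encoding these signs by symmetric intervals in a quadratic objective comes from Ferson et al. [9]. PARTITION is also the source problem in [13].

*Proof of Theorem 1(b).* Take $Z$ from Lemma 1. By continuity, there is a rational $\eta\in(0,1/2]$ such that the four conditions survive the addition of any independent Bernoulli sum of mean at most $\eta$. Both $Z$ and $\eta$ depend only on $f$. Put $p=\eta/n$, let $Z_j$ be $Z$ plus $j$ terms with parameter $p$, and let $W=Z_{n-1}$.

Set $z=A(W)/B(W)$. Since $z-1=A'(W)/B(W)$ has the same strict sign as $z$, we have $z\notin[0,1]$. Put
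$$\lambda_0=\frac{|z|}{|z|+|1-z|},\qquad\lambda_1=1-\lambda_0,\qquad h=\lambda_0(1-f)+\lambda_1f.$$
Then $h$ is a nonzero multiple of $f-z$, with values in $[\lambda,1]$ for $\lambda=\min(\lambda_0,\lambda_1)>0$. At $W$ we have $(F_0-z)(F_2-z)-(F_1-z)^2=A-zB=0$. Define
$$t=\frac{\mathbb Eh(W+1)}{\mathbb Eh(W)},\qquad g(k)=h(k+1)-t\,h(k).$$
It follows that
$$\mathbb Eg(W)=\mathbb Eg(W+1)=0.\tag{3}$$

The network has one gate $X$. Its parents are the terms of $Z$ as precise roots, a root $Q$ with probability $1/2$, and $n$ roots with intervals $[p-\delta a_i,\,p+\delta a_i]$. The number $\delta$ is chosen below. The gate has one child, observed to be true, which is true with probability $\lambda_x$ when $X=x$.

Let $S$ count the imprecise roots that are true, at the corner $p+\delta\sigma_ia_i$. The posterior odds of $Q=1$ are
$$R(\sigma)=\frac{\mathbb Eh(Z+S+1)}{\mathbb Eh(Z+S)}=t+\frac{\mathbb Eg(Z+S)}{\mathbb Eh(Z+S)}.$$
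Differentiating $\mathbb Eg(Z+S)$ in one parameter removes that term and replaces $g$ by $\Delta g$. With $e_j$ the elementary symmetric polynomials, multilinearity therefore gives
$$\mathbb Eg(Z+S)=\sum_{j=0}^n\gamma_j\,\delta^j\,e_j(\sigma_1a_1,\dots,\sigma_na_n),\qquad\gamma_j=\mathbb E\,\Delta^jg(Z_{n-j}).$$
By (3), $\gamma_0=\gamma_1=0$.

We claim $\gamma_2\ne0$. With $G_j=\mathbb Eg(Z_{n-2}+j)$, Equation (3) reads
$$(1-p)G_0+pG_1=(1-p)G_1+pG_2=0.$$
If also $\gamma_2=G_0-2G_1+G_2=0$, then $G_0=G_1=G_2=0$. The numbers $\mathbb Eh(Z_{n-2}+j)$ for $j=0,\dots,3$ would form a geometric progression. This gives $C(Z_{n-2})=0$, a contradiction.

Let $s=\sum_ia_i$ and suppose $\delta s\le p$, so that the intervals lie in $[0,1]$ and $\delta s\le1/4$. We have $|\gamma_j|\le2^j(1+t)$ and $|e_j|\le s^j$. So the terms with $j\ge3$ total at most $16(1+t)(\delta s)^3$ in absolute value. The denominator $\mathbb Eh(Z+S)$ is at least $\lambda$ and is within $\delta s$ of $H=\mathbb Eh(Z_n)$. With $\kappa=\gamma_2/(2H)$,
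$$\Big|R(\sigma)-t-\kappa\delta^2\Big[\big(\textstyle\sum_i\sigma_ia_i\big)^2-\sum_ia_i^2\Big]\Big|\le\frac{20(1+t)(\delta s)^3}{\lambda^2}.$$

Choose $\delta$ so small that the right side is at most $|\kappa|\delta^2/3$ and that
$$\theta=t+\kappa\delta^2\big(\tfrac12-\textstyle\sum_ia_i^2\big)>0.$$
All quantities involved are rationals computable in polynomial time, so such a $\delta$ is too.

Now $(R(\sigma)-\theta)/\kappa$ is negative exactly when $\sum_i\sigma_ia_i=0$. If $\kappa<0$, a partition exists exactly when the upper probability of $Q=1$ exceeds $\theta/(1+\theta)$. If $\kappa>0$, it exists exactly when the upper probability of $Q=0$ exceeds $1/(1+\theta)$. QED

## 5 APPROXIMATE INFERENCE

The reduction above relies on exponentially small differences, which leaves room for fast approximation. In this section each gate carries its own list $f(0),\dots,f(d)$ as part of the input, and $N$ is the input size. The Exponential Time Hypothesis (ETH) states that, for some $c>0$, 3SAT on $n$ variables cannot be solved in time $O(2^{cn})$.

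**Theorem 2** *Consider Boolean polytrees with tabular nodes and such gates, and queries without evidence.*

*(a) Upper probabilities can be approximated within any $\varepsilon\in(0,1/2]$ in time $(N/\varepsilon)^{O(\log(N/\varepsilon))}$.*

*(b) Under ETH, no algorithm running in time $N^{o(\log N/(\log\log N)^2)}$ distinguishes upper probability at least $0.99$ from upper probability at most $0.01$. This holds even for networks made of roots and two layers of gates. Under ETH there is also no approximation within $\varepsilon$ in time polynomial in $N/\varepsilon$, even for a single gate whose parents are roots.*

Part (a) follows the covering method of Daskalakis and Papadimitriou [6]. We use a bound of Diakonikolas, Kane and Stewart [7, Theorem 1.4]: for $\eta\le1/2$, the distributions of Bernoulli sums with $d$ terms have an $\eta$-cover, in total variation distance, of size $d\,(1/\eta)^{O(\log(1/\eta))}$. They also prove that this size is necessary, which limits algorithms that enumerate a cover. Part (b) applies to all algorithms for our problem.

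### 5.1 PROPAGATION WITH PRUNED LISTS

*Proof of Theorem 2(a).* Only $Q$ and its ancestors matter, and they form a tree directed towards $Q$. For each node $X$, keep two attainable values of $P(X=1)$, meant to approximate its minimum and maximum. This probability is 1-Lipschitz in the probability of each parent, so errors add along the tree. It suffices to optimize within $\varepsilon/N$ at each node, over the values kept at its parents. Tables are handled by enumeration.

At a gate, put $\eta=\varepsilon/N^2$ and process the parents in turn, maintaining a list of partial choices. Extend every entry by both values of the next parent. Then scan the new list, discarding any entry whose count distribution is within $\eta$ of one already retained.

Adding an independent term does not increase total variation distance. So every complete choice is within $d\eta\le\varepsilon/N$ of a final entry. Retained entries are more than $\eta$ apart, so they are no more numerous than an $\eta/2$-cover. QED

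### 5.2 EXACT SATISFIABILITY WITH SHORT NUMBERS

An *exact system* consists of $m$ equations in $0/1$ variables. Each says that a sum of at most three distinct variables equals $1$, and each variable occurs in at most three equations.

Under ETH, satisfiability of exact systems cannot be decided in time $2^{o(m)}$. This follows from the sparsification lemma [11] and the usual reduction to one-in-three satisfiability [15]. A clause $x\vee y\vee z$ becomes $\bar x+a+b=b+y+c=c+d+\bar z=1$. Chains of two-variable equations supply copies and negations.

The ordinary reduction to subset sum would use numbers of $\Theta(m)$ bits, and we can afford only $O(\sqrt m\log m)$ bits of accuracy. We therefore spread the system over $K=\lceil10\sqrt m\rceil$ equations. Their coefficients must have the form $1/(a^2-h^2)$, because those are the equations our gate will test. The resulting problem is a relative of Moments Subset Sum [10]. Our encoding is different: it uses prime factors of the denominators to direct each variable to the equations that need it. Throughout, $m$ is large.

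**Lemma 2** *There is an integer constant $c_0$ such that, with $U=K^{c_0}$, the following can be found in time polynomial in $K$:*

- *distinct integers $a_1,\dots,a_K\in(U,2U]$;*
- *a set of "good" pairs $(g,h)\in\{1,\dots,K\}^2$, with at least $0.9K$ pairs for each $g$;*
- *pairwise distinct primes $q_{gh}>2K$, one for each good pair, with $q_{gh}$ dividing $a_g-h$.*

*Proof.* Choose the $a_g$ in order. Let $\mathcal P$ contain the primes up to $2K$ and the primes already used, so $|\mathcal P|\le2K^2$. Call an integer *smooth* if all its prime factors lie in $\mathcal P$.

The product of the smooth integers in $(U/2,2U]$ divides the $\mathcal P$-part of $(2U)!$. The logarithm of that part is at most
$$2U\sum_{q\in\mathcal P}\frac{\log q}{q-1}=O(U\log K).$$
Here primes up to $K^2$ contribute $O(\log K)$ to the sum by Mertens' estimate, and each larger prime contributes $O(K^{-2}\log K)$. So the range has $O(U/c_0)$ smooth integers, which is at most $U/20$ for large $c_0$.

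By Markov's inequality, at least half of the integers $a\in(U,2U]$ have at most $K/10$ smooth numbers among $a-1,\dots,a-K$. Find an unused one by search and trial division, and call it $a_g$. For each non-smooth $a_g-h$, declare $(g,h)$ good and choose a prime factor outside $\mathcal P$. These primes exceed $K$, so they differ for different $h$. QED

Call the integers $a_1,\dots,a_K$ *sources*, the integers $1,\dots,K$ *sinks*, and all $2K$ of them *sites*. An *item* has a site, a rational weight, and a sign that is either free or prescribed to be $+1$. Given the signs, let $s_a$ be the signed total weight at site $a$. Define the *residuals*
$$r_h=s_h+\sum_{g=1}^K\frac{s_{a_g}}{a_g^2-h^2},\qquad h=1,\dots,K.$$

**Lemma 3** *From an exact system one can construct, in polynomial time, items whose weights have absolute value at most $2^{O(K\log K)}$, with the following property. If the system is satisfiable, some signs make all residuals zero. Otherwise, every choice of signs has $|r_h|\ge(2U)^{-K}$ for some $h$.*

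*Proof.* We describe compulsory and optional weights. A compulsory weight is an item with prescribed sign. An optional weight $w$ is a pair of items of weight $w/2$, one free and one prescribed.

Split the at most $3m$ variables evenly into $K$ groups. Each group meets at most $3\lceil3m/K\rceil\le K/10$ equations. Assign to each equation in turn a sink $h$ such that $(g,h)$ is good and still unused for every group $g$ that meets the equation. Each of these at most three groups excludes at most $K/5$ sinks, so a choice exists. Call the pairs $(g,h)$ the *links* of that equation.

For a link, put
$$u_{gh}=\frac1{q_{gh}}\prod_{h'=1}^K(a_g^2-h'^2),\qquad\theta_{gh}=\frac{u_{gh}}{a_g^2-h^2}.$$
For $h'\ne h$, the quotient $u_{gh}/(a_g^2-h'^2)$ is an integer. Moreover, $a_g^2-h'^2\equiv(h-h')(h+h')\not\equiv0\pmod{q_{gh}}$. So $\theta_{gh}$ has denominator exactly $q_{gh}$.

Create three kinds of weights.

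1) For a variable in group $g$, place at $a_g$ the optional weight $\sum_hu_{gh}$, summed over the sinks of the equations containing it. Selecting this weight means setting the variable to $1$.

2) For an equation with links $(g_1,h),\dots,(g_\ell,h)$, place at $h$ the compulsory weight $-\theta_{g_1h}$ and the optional weights $\theta_{g_1h}-\theta_{g_ih}$ for $2\le i\le\ell$.

3) At every sink, place the compulsory weight $-2^\Lambda$ and the optional weights $1,2,4,\dots,2^\Lambda$. Here $\Lambda=O(K\log K)$ is such that $2^\Lambda$ exceeds the total absolute weight of the first two kinds.

Modulo $1$, the residual $r_h$ equals $\sum_gk_{gh}\theta_{gh}$, summed over the links at $h$, with the following integer coefficients. Suppose an equation has $v_i$ true variables in group $g_i$, and let $z_i\in\{0,1\}$ indicate its selected weights of the second kind. Then
$$k_{g_1h}=v_1-1+\sum_{i\ge2}z_i,\qquad k_{g_ih}=v_i-z_i\quad(i\ge2).$$
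These coefficients have absolute value at most $4$, and they sum to $\sum_iv_i-1$.

If the equation is violated, one coefficient is nonzero, and hence nonzero modulo its prime. As the primes are distinct, $r_h$ is not an integer. Its denominator is at most $\prod_gq_{gh}\le(2U)^K$, which gives the lower bound.

If all equations hold, take $z_i=v_i$. Every coefficient vanishes, and the third kind of weight cancels the remaining integer at each sink. QED

### 5.3 TESTING THE RESIDUALS WITH ONE GATE

*Proof of Theorem 2(b).* Take the items of Lemma 3, and let $n$ be twice their number. Then $n\ge2K$, and $n$ is polynomial in $K$. For sites $a$ and for $j=1,\dots,2K$, put
$$\alpha_a=\frac a{4U}\le\frac12,\qquad t_j=\frac j{4Kn}\le\frac1{2n}.$$
For a real vector $v$ indexed by sites, define
$$L_j(v)=\sum_a\frac{v_a}{1+t_j^2\alpha_a^2}.$$

*Step 1: a change of basis.* Let $\beta=(16KnU)^{-2}$, so that $t_j^2\alpha_a^2=\beta j^2a^2$. For $J\in\{K,2K\}$, let $\Pi_J(x)=\prod_{j\le J}(1+\beta j^2x)$. At every site, $1\le\Pi_J(a^2)\le2$. For any polynomial $G$ of degree less than $J$, partial fractions give
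$$\sum_av_a\frac{G(a^2)}{\Pi_J(a^2)}=\sum_{j\le J}\mu_jL_j(v),\qquad\mu_j=\frac{G(-1/(\beta j^2))}{\prod_{i\le J,\,i\ne j}(1-i^2/j^2)}.\tag{4}$$
If $G$ is a product of factors $x-b^2$ with $b$ a site, then $|\mu_j|\le2^{O(K\log K)}$. Indeed, each factor in the numerator is at most polynomial in $K$, and each factor in the denominator has absolute value at least $1/(4K^2)$.

Let $V(x)=\prod_{h\le K}(x-h^2)$ and $V_h(x)=V(x)/(x-h^2)$. Rescale each weight $w$ to $\tilde w$, multiplying by $\Pi_K(a^2)/V(a^2)$ at a source $a$ and by $\Pi_K(h^2)/V_h(h^2)$ at a sink $h$. Then $|\tilde w|\le2|w|$. Let $\tilde s$ be the vector of signed totals of the rescaled weights. With $J=K$, $G=V_h$ and $v=\tilde s$, the left side of (4) is exactly $r_h$.

Put $\Gamma=2^{\lceil c_1K\log K\rceil}$ for a sufficiently large constant $c_1$. Then $\Gamma$ exceeds $100n$, $4U$, and the sum of $|\tilde w|+\tilde w^2$ over all items. Moreover:

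- **(i)** If all residuals vanish, then $L_j(\tilde s)=0$ for all $j\le K$. This holds because the $V_h$ span the polynomials of degree less than $K$, including $\Pi_K(x)/(1+\beta j^2x)$.
- **(ii)** If some $|r_h|\ge(2U)^{-K}$, then $t_j|L_j(\tilde s)|\ge1/\Gamma$ for some $j\le K$. This follows from (4).
- **(iii)** If $\nu$ is a nonzero integer vector, then $|L_j((\nu_a\alpha_a)_a)|\ge1/\Gamma$ for some $j\le2K$. To see this, choose a site with $\nu_a\ne0$, and use (4) with $J=2K$ and $G=\prod_{b\ne a}(x-b^2)$. The left side has absolute value at least $1/(8U)$.

*Step 2: the network.* Let $\delta=\Gamma^{-7}$. An item at site $a$ gives a *main* root of magnitude $\alpha_a+\delta\tilde w$ and a *balancing* root of magnitude $\alpha_a$. All magnitudes lie in $(0,1)$. A root of magnitude $y$ has the interval $[(1-y)/2,(1+y)/2]$, except that the main root of a prescribed item has the precise probability $(1+y)/2$. A corner thus gives root $\ell$ the probability $(1+\sigma_\ell y_\ell)/2$ for a sign $\sigma_\ell$.

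Form a list of *frequencies* $t$ with coefficients $\omega$. It contains $t_1,\dots,t_K$ with coefficient $1$. It also contains $t_j$ and $t_j+\Gamma^{-2}$, for all $j\le2K$, with coefficient $\delta$. All frequencies lie in $(0,1/n]$, and the coefficients total at most $2K$. The $n$ roots are the parents of a gate $X$ with
$$f(k)=\frac12+\frac1{8K}\sum_{(t,\omega)}\omega\,\mathrm{Re}\big[(1+\mathrm it)^k(1-\mathrm it)^{n-k}\big].$$
These values are rational, and they lie in $[0,1]$ because $(1+t^2)^{n/2}\le2$. The network has size polynomial in $K$.

At a corner, the expectation of the bracket is
$$\prod_\ell(1+\mathrm it\sigma_\ell y_\ell)=\rho(t)\,e^{\mathrm i\Phi(t)},\qquad\Phi(t)=\sum_\ell\sigma_\ell\arctan(ty_\ell).$$
The modulus $\rho(t)\in[1,2]$ does not depend on the signs, and $|\Phi(t)|\le1$. Hence $P(X=1)=p^*-\mathcal E/(8K)$, where
$$p^*=\frac12+\frac1{8K}\sum\omega\rho(t),\qquad\mathcal E=\sum\omega\rho(t)\big(1-\cos\Phi(t)\big).$$
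Only $\mathcal E$ depends on the corner, and
$$\tfrac14\sum\omega\,\Phi(t)^2\ \le\ \mathcal E\ \le\ \sum\omega\,\Phi(t)^2.\tag{5}$$

*Step 3: the gap.* Let $\nu_a$ be the sum of the signs of all roots at site $a$, and put $\Psi(t)=\sum_a\nu_a\arctan(t\alpha_a)$. Read the signs of the items from the main roots. By Taylor's theorem,
$$|\Phi(t)-\Psi(t)|\le\delta\Gamma,\qquad|\Phi(t_j)-\Psi(t_j)-\delta t_jL_j(\tilde s)|\le\delta^2\Gamma.\tag{6}$$

Suppose the system is satisfiable. Use the signs of Lemma 3, and give each balancing root the sign opposite to its main root. Then $\Psi=0$. By (i), (5) and (6),
$$\mathcal E\le K\delta^4\Gamma^2+4K\delta^3\Gamma^2\le\Gamma^{-18}.$$

Suppose the system is unsatisfiable, and consider any corner.

- If $\nu=0$, then (ii) and (6) give $|\Phi(t_j)|\ge\Gamma^{-8}/2$ for some $j\le K$. So $\mathcal E\ge\Gamma^{-16}/16$.
- If $\nu\ne0$, then (iii) says that $|\Psi'(t_j)|\ge1/\Gamma$ for some $j$. Since $|\Psi''|\le n\le\Gamma$, the values of $\Psi$ at $t_j$ and $t_j+\Gamma^{-2}$ differ by at least $\Gamma^{-3}/2$. At one of these frequencies $|\Psi|\ge\Gamma^{-3}/4$, and so $|\Phi|\ge\Gamma^{-3}/8$ by (6). Hence $\mathcal E\ge\Gamma^{-13}/256$.

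In both cases $\mathcal E\ge\Gamma^{-17}$.

Put $\varepsilon=\Gamma^{-18}/(8K)$. By approximating the square roots $\rho(t)$, compute a rational $\tau$ within $\varepsilon$ of $p^*-3\varepsilon$. The upper probability of $X=1$ is at least $\tau+\varepsilon$ if the system is satisfiable, and at most $\tau-\varepsilon$ otherwise. Since $1/\varepsilon=2^{\Theta(K\log K)}=2^{o(m)}$, this proves the claim about a single gate.

*Step 4: amplification.* Take $T=\lceil25/\varepsilon^2\rceil$ disjoint copies of the network. Add a gate $Q$ that is true exactly when at least $\tau T$ copies of $X$ are true. The copies are independent under every choice of parameters. By Chebyshev's inequality, the upper probability of $Q=1$ is at least $0.99$ if the system is satisfiable, and at most $0.01$ otherwise.

This polytree has size $N=2^{\Theta(K\log K)}$ and is built in time polynomial in $N$. Finally,
$$N^{o(\log N/(\log\log N)^2)}=2^{o(K^2)}=2^{o(m)},$$
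so an algorithm with that running time would contradict ETH. QED

## 6 EXAMPLE: A *TWO-OUT-OF-THREE* ALARM

A small network displays the difference between the two sides of Theorem 1. An alarm has three sensors, with
$$P(Q=1)=1/2,\qquad P(Y_1=1)\in[0.1,0.6],\qquad P(Y_2=1)\in[0.2,0.8].$$
A guard files a report with probability $0.9$ if the alarm rings, and $0.1$ otherwise. Table 1 gives the posterior probability of $Q=1$ after a report, for two designs of the alarm.

Table 1: Posterior probability of $Q=1$ at the four corners.

| $P(Y_1=1)$ | $P(Y_2=1)$ | One sensor suffices | Two sensors needed |
|---|---|---|---|
| 0.1 | 0.2 | **0.735** | 0.736 |
| 0.6 | 0.2 | 0.583 | 0.767 |
| 0.1 | 0.8 | 0.543 | **0.822** |
| 0.6 | 0.8 | 0.518 | 0.633 |

When one sensor suffices, any other active sensor explains the report away, so the maximum uses all lower endpoints. When two are needed, one other active sensor makes $Q$ decisive, while two make it irrelevant. Both mixed corners are then local maxima. With many sensors, finding the best balance between lower and upper endpoints is NP-hard, by Section 4.2.

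## 7 CONCLUSION

We have established two limits on extending polynomial inference in Boolean credal polytrees from tables to combination functions.

The first concerns exact inference with a fixed counting gate. Unless P = NP, the tractable functions are exactly the log-convex ones, their complements, and the geometric ones (Theorem 1). Cumulativity alone is insufficient; for cumulative gates, the sign of the product synergy decides (Corollary 1).

The second concerns approximation without evidence, with gates given in the input. Quasi-polynomial time suffices, and under ETH its exponent is optimal up to a factor of order $(\log\log N)^2$ (Theorem 2).

That factor remains open, as does an upper bound for approximation under arbitrary evidence. The classification also leaves out functions that depend on the total number of parents, such as Mean, and set-valued functions, such as the cumulative-synergy model of [4].

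### References

[1] A. Antonucci. The imprecise noisy-OR gate. *International Conference on Information Fusion*, 2011.

[2] J. H. Bolt, J. De Bock, and S. Renooij. Exploiting Bayesian network sensitivity functions for inference in credal networks. *ECAI*, 2016.

[3] C. P. de Campos and F. G. Cozman. Complexity of inferences in polytree-shaped semi-qualitative probabilistic networks. *AAAI*, 2013.

[4] F. G. Cozman, C. P. de Campos, J. S. Ide, and J. C. F. da Rocha. Propositional and relational Bayesian networks associated with imprecise and qualitative probabilistic assessments. *UAI*, pp. 104–111, 2004. arXiv:1207.4121.

[5] F. G. Cozman and D. D. Mauá. On the complexity of propositional and relational credal networks. *ISIPTA*, 2015.

[6] C. Daskalakis and C. Papadimitriou. Sparse covers for sums of indicators. *Probability Theory and Related Fields*, 162, 2015. arXiv:1306.1265.

[7] I. Diakonikolas, D. M. Kane, and A. Stewart. Optimal learning via the Fourier transform for sums of independent integer random variables. *COLT*, 2016. arXiv:1505.00662.

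[8] E. Fagiuoli and M. Zaffalon. 2U: an exact interval propagation algorithm for polytrees with binary variables. *Artificial Intelligence*, 106:77–107, 1998.

[9] S. Ferson, L. Ginzburg, V. Kreinovich, L. Longpré, and M. Aviles. Computing variance for interval data is NP-hard. *ACM SIGACT News*, 33(2), 2002.

[10] V. Gandikota, B. Ghazi, and E. Grigorescu. NP-hardness of Reed-Solomon decoding, and the Prouhet-Tarry-Escott problem. *FOCS*, 2016. arXiv:1611.03069.

[11] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63:512–530, 2001.

[12] M. Jaeger. Relational Bayesian networks. *UAI*, 1997.

[13] D. D. Mauá, C. P. de Campos, A. Benavoli, and A. Antonucci. Probabilistic inference in credal networks: new complexity results. *Journal of Artificial Intelligence Research*, 50:603–637, 2014.

[14] D. D. Mauá, C. P. de Campos, and M. Zaffalon. Updating credal networks is approximable in polynomial time. *International Journal of Approximate Reasoning*, 53, 2012.

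[15] T. J. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.

[16] M. P. Wellman and M. Henrion. Explaining "explaining away". *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 15, 1993.
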